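\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cooperative Multiplayer Bandits with Noisy Rewards and No Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cooperative bandits in which $M$ players with $K$ actions each select a joint action, receive private noisy rewards, and cannot communicate. Existing algorithms for this problem need every player to follow the agreed strategy. We allow an unknown set of players, possibly a majority, to be traitors. Regret is measured against the largest reward the loyal players could guarantee if they knew the means and knew who was loyal. When actions are observed, we give an algorithm with regret $O(\sqrt{K^MT\log T})$ for every loyal set. If nobody defects and the best arm is unique, it also attains the exact Lai--Robbins constant of a central learner that sees all $M$ rewards. When actions are hidden, the minimax regret jumps to $T^{1-\Theta(1/(MK))}$. It returns to $\widetilde\Theta(\sqrt T)$ if subsets of players may share secret random strings before play. Thus either observed actions or shared secrets suffice for square-root regret without trust, and a large team with neither has almost linear regret.
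\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB), a learner repeatedly pulls one of several arms with unknown reward distributions and is judged by its regret against the best arm. Over $T$ rounds, the optimal regret grows like $\log T$ on a fixed instance \cite{lai} and like $\sqrt T$ in the worst case \cite{auer}.

Many systems, such as a grid of traffic lights, are run by several agents, and the reward depends on all of their choices. Chang, Jafarnia-Jahromi and Jain \cite{cjj} modeled this as a bandit whose arms are joint actions, played by agents who hold different information and cannot communicate. Chang and Lu \cite{changlu} treated the case of private rewards and observed actions. In their algorithm, \texttt{mUCB-Intervals}, a player strikes an arm from a common list by visibly refusing to play it. They asked whether optimal regret remains possible when the actions are hidden.

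This mechanism gives every player a veto, so one faulty controller can remove all the good arms. The usual defenses do not apply. A player cannot prove that another is lying about a private reward. Majority votes fail when most players are faulty. A player cannot fall back on learning alone either, because a good reward may need the cooperation of the others. We ask how well a team can learn when nobody knows who will follow the strategy, and how much observing actions helps.

\medskip\noindent\textbf{Our Contributions.}
We let an unknown set $H$ of players be loyal, while an adversary who sees the whole past controls the rest. The benchmark is the maximin value of $H$, which is the best mean reward when everyone is loyal. We consider both observed and hidden actions, with and without \emph{keys}, which are secret random strings shared in advance by subsets of players. We obtain the following minimax rates.
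\begin{center}
\begin{tabular}{lcc}
\toprule
 & with keys & without keys\\
\midrule
observed actions & $\widetilde\Theta(\sqrt{K^MT})$ & $\widetilde\Theta(\sqrt{K^MT})$\\[2pt]
hidden actions & $\widetilde\Theta(\sqrt T)$ & $T^{1-\Theta(1/(MK))}$\\
\bottomrule
\end{tabular}
\end{center}
The second row omits factors that depend only on $M$ and $K$, and its last entry is for $M\ge3$ and $MK\ge18$.

With observed actions, tolerating any number of traitors costs at most logarithmic factors in the worst case (Theorem~\ref{thm:obs}). It costs nothing in the leading term when all players are loyal and the best arm is unique (Theorem~\ref{thm:exact}). With hidden actions and traitors, the question of Chang and Lu has two answers. The $\sqrt T$ rate survives with keys (Theorem~\ref{thm:keys}) and is lost without them, already with three players and one traitor (Theorem~\ref{thm:nokeys}). To our knowledge, these are the first regret bounds for joint-action bandits with private rewards and traitors.

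\paragraph{Related Work.}
The models of \cite{cjj,changlu} have been extended to Lipschitz and heavy-tailed rewards \cite{parada,feng}, with all players compliant. Byzantine faults \cite{lamport} have been studied in collaborative bandits \cite{awerbuch,vial}. There each agent pulls its own arm, so a traitor can give bad advice but cannot change another agent's reward. In the collision model, selfish players are considered in \cite{boursier} and adversarial rewards in \cite{blps,gan}.

The closest work is by Sun and Wang \cite{sun}, who obtain square-root regret for the realized return in a team Markov decision process where an unknown coalition overwrites its part of the planned action. There a single trusted learner plans for the team. O'Donoghue, Lattimore and Osband \cite{olo} show that optimism secures the value of an unknown matrix game, again for a single learner. We have no trusted learner, and the main difficulty is to make the loyal players agree. Our benchmarks are the team-maxmin values of \cite{vsk,celli}. Known games with unknown team membership are studied in \cite{hidden}.

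We use several ideas from elsewhere. Forming coalitions in decreasing order of value comes from \cite{farrell}, and switching behavior when payoffs fall below a moving aspiration comes from \cite{karandikar}. Gan \cite{gan} measures communication delays in reward rather than in rounds, which is close in spirit to our clock. We also use the center-of-gravity method \cite{levin}, agreement through a random threshold and a random ordering \cite{broder,bun}, and tensorization of hypercontractive inequalities \cite{ahlswede}.

\section{Preliminary}

There are $M\ge2$ players with $K\ge2$ actions each, hence $A=K^M$ joint actions, or arms. Arm $\ba\in[K]^M$ has an unknown reward distribution on $[0,1]$ with mean $\mu(\ba)$. Write $\mu^*=\max_{\ba}\mu(\ba)$ and $\Delta_{\ba}=\mu^*-\mu(\ba)$. In round $t$ the players simultaneously choose the coordinates of $\ba_t$, and each player $i$ privately receives an independent sample $X^i_t$ from that arm. With \emph{observed actions}, everyone then sees $\ba_t$. With \emph{hidden actions}, a player sees only its own action and reward. The horizon $T$ is known, and $L=\lceil\log(T+1)\rceil$. We write $\kl$ for the Bernoulli relative entropy.

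A \emph{coalition} is a nonempty set $S\subseteq[M]$. The players agree on an algorithm in advance, and may use private coins and a public random string. In the model \emph{with keys}, each coalition also has an independent random string known only to its members.

An unknown coalition $H$ of \emph{loyal} players follows the algorithm. The others are \emph{traitors}, controlled by one adversary. It knows the algorithm, the reward distributions, $H$, the public string, and the key of every coalition that contains a traitor. In all four models it also sees all past actions and rewards. It does not see the loyal players' current actions. Our proofs use only the key of $H$, so keys need no trusted dealer: the first member of each coalition can hand one to the other members before play.

Let $\mathcal X_S$ be the set of all distributions on $[K]^S$ if there are keys, and the set of product distributions otherwise. For a table $U:[K]^M\to\mathbb R$, put
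\[
\val_S(U)=\max_{x\in\mathcal X_S}\ \min_{\bb\in[K]^{[M]\setminus S}}\ \E_{\ba_S\sim x}\,U(\ba_S,\bb).
\]
The \emph{value} of the loyal players is $v(H)=\val_H(\mu)$, and the regret is
\begin{equation}\label{eq:regret}
R_T=T\,v(H)-\E\sum_{t=1}^T\mu(\ba_t).
\end{equation}
Since $v([M])=\mu^*$, this is the usual regret when everyone is loyal. Let $R_T^*$ be the infimum over algorithms of the supremum of $R_T$ over reward distributions, loyal sets and adversaries.

No larger benchmark is attainable. With keys, the minimax theorem gives the traitors a mixed action that holds the expected reward to $v(H)$. Without keys, we may assume that each loyal player draws its action afresh from a distribution determined by its observations and the public string (Kuhn's theorem). The adversary knows these distributions, and its best reply holds the expected reward to $v(H)$.

In all four models, $R^*_T=\Omega(\sqrt{AT/M})$ for $T\ge A$. Indeed, a single learner can simulate a loyal team by pulling each chosen arm $M$ times, and its worst-case regret over $MT$ pulls is $\Omega(\sqrt{AMT})$ \cite{auer}. Note that $M\le\log_2A$.

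\section{Main Results}

\paragraph{Observed actions.}
Each player $i$ has a public table $U^i$ of upper confidence bounds, initially equal to $1$. Rounds are either \emph{ordinary} or \emph{signaling}. Let $n(\ba)$ count the ordinary rounds in which $\ba$ has been played, and let $\hat\mu^i(\ba)$ be player $i$'s average reward in them. Put $w(\ba)=\sqrt{2L/2^j}$, where $2^j$ is the largest power of two not exceeding $\max\{n(\ba),1\}$.

A coalition $S$ has the table $U^S=\max_{i\in S}U^i$ and makes the \emph{promise} $V_S=\val_S(U^S)$. It is \emph{eligible} if it has not been dissolved and
\[
|U^i(\ba)-U^j(\ba)|\le4w(\ba)\qquad\text{for all }i,j\in S\text{ and all }\ba .
\]
Algorithm~\ref{alg:coal} forms coalitions greedily and audits their promises. It keeps an account $(n_{G,S},Y_{G,S})$, initially $(0,0)$, for every coalition $S$ and every guess $G$ of the loyal set. All tables and accounts can be computed from the observed actions.

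\begin{algorithm}[ht]
\caption{\texttt{mUCB-Coalitions}}\label{alg:coal}
\For{each ordinary round $t$}{
Repeatedly choose an eligible coalition with the largest promise among those disjoint from the ones already chosen, until none is left. Break ties in favor of larger coalitions, then by a fixed order\;
Each chosen $S$ plays a fresh sample from a maximizer in $\val_S(U^S)$, selected by a fixed rule and pure if $S=[M]$. All other players play action $1$\;
\For{each coalition $G$ that meets a chosen coalition}{
Let $S$ be the first chosen coalition that meets $G$. Add $1$ to $n_{G,S}$ and $V_S-U^S(\ba_t)$ to $Y_{G,S}$\;
If $Y_{G,S}>\sqrt{2Ln_{G,S}}$, dissolve $S$ permanently\;
}
\If{$n(\ba_t)$ has just become a power of two (including $1$)}{
Hold a signaling round. Player $i$ plays $2$ if $U^i(\ba_t)\ge\hat\mu^i(\ba_t)+3w(\ba_t)$, and $1$ otherwise\;
Lower $U^i(\ba_t)$ by $2w(\ba_t)$ for every $i$ who played $2$\;
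}
}
\end{algorithm}

To benefit from all $M$ reward streams, we put a vote in front of this algorithm. Let $n_1=\lceil\sqrt L\rceil$, $n_2=n_1^4$ and $\beta=L/M+\log n_2$. If $T<AL^4$, the algorithm \texttt{mUCB-Vote} just runs Algorithm~\ref{alg:coal}. Otherwise it proceeds as follows.
\begin{enumerate}
\item Play every arm $n_1$ times. Player 1 announces its empirically best arm $\hat\ba$ by playing the coordinates of $\hat\ba$ over $M$ rounds.
\item Play $\hat\ba$ another $n_2$ times. Player $i$ sets $\theta^i$ to the average of these rewards minus $\sqrt{2L/n_2}$.
\item Play each $\ba\ne\hat\ba$ in turn, in batches of $n_1$ rounds, with one voting round after each batch. After $n$ such pulls with average reward $\hat\mu$, player $i$ votes to discard $\ba$ if $\hat\mu<\theta^i$ and $n\,\kl(\hat\mu,\theta^i)\ge\beta$. Move to the next arm once a vote is \emph{unanimous}.
\item Play $\hat\ba$ in all remaining rounds.
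\end{enumerate}
If an arm survives $n_2$ pulls in step 3, or if anyone fails to play a prescribed arm, all players start Algorithm~\ref{alg:coal} afresh with the same $L$.

\paragraph{Hidden actions.}
Now the players have no public record. The algorithm \texttt{mClock} synchronizes them through the reward they have lost, which all of them can estimate.

Let $\Lambda$ be an integer specified below. Everyone plays action $1$ in the first $\Lambda$ rounds, and the remaining rounds are split into epochs. An epoch that begins after round $t$ has length $n=\lfloor t/\Lambda\rfloor$ and unit $\eta=10\sqrt{nL}$. The last epoch is cut off at $T$. A bonus $B$ starts at $\Lambda$ and grows by $\Lambda\eta$ at the end of each epoch. Player $i$ has an \emph{aspiration} for the epoch and a \emph{clock reading} in its round $s$:
\begin{equation}\label{eq:clock}
\lambda^i=\min\Big\{1,\ \frac1t\Big(B+\sum_{r\le t}X^i_r\Big)\Big\},\qquad
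c^i_s=\frac1\eta\,\max_{t\le u<s}\ \sum_{r=t+1}^{u}(\lambda^i-X^i_r).
\end{equation}
We call a sum of terms $\lambda^i-X_r^i$ a \emph{shortfall}. The clock starts at $0$ in each epoch and never decreases. Its axis is divided into \emph{cycles} of length $\Lambda$, and each cycle into \emph{slots}. A player acts according to the slot that contains its own reading.

\emph{Without keys}, let $d=M(K-1)$ and $m=\max\{1,\lfloor T^{1/(3d+2)}\rfloor-1\}$. A cycle has one slot of length $4$ for each profile of $M$ mixed actions whose probabilities are multiples of $1/m$. In that slot each player samples from its part of the profile. Thus $\Lambda\le4(m+1)^d$.

\emph{With keys}, a cycle contains $3L$ consecutive \emph{attempts} for each coalition $S$. Put
\[
N=K^{|S|},\qquad J=3NL,\qquad q=4JNL,\qquad \ell=8Nq,\qquad \xi=2N\eta .
\]
An attempt consists of $J$ slots of length $\ell$, so $\Lambda=864L^4\sum_SK^{4|S|}$. During an attempt the members of $S$ follow Algorithm~\ref{alg:cut}, and the others play action $1$. Every round, and every slot of every epoch, uses a separate part of the key.

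\begin{algorithm}[ht]
\caption{One attempt of \texttt{mClock} with keys, for player $i\in S$}\label{alg:cut}
Let $\cP$ be the simplex of distributions on $[K]^S$\;
\For{each slot $[z,z+\ell)$ of the attempt}{
Let $x$ be the centroid of $\cP$\;
In each round $s$ with $c^i_s$ in the slot, use the key to sample $\ba_S\sim x$ and play coordinate $i$. Let $\hat\mu^i_s\in\mathbb R^N$ equal $X^i_s/x(\ba_S)$ at $\ba_S$ and $0$ elsewhere\;
For $r\ge1$, let $W^i_r$ be the set of rounds with $c^i_s\in[z+r,z+\ell-r)$. Let $\cG^i_r$ be the set of $g\in\{0,\dots,T\}^N$ for which some interval $I\subseteq W^i_r$ satisfies
$\sum_{s\in I}(\lambda^i-\ip{y}{\hat\mu^i_s})\ge r\xi$ for all $y\in\cP$ with $\ip{g}{y-x}\le0$\;
On leaving the slot, read from the key a uniform $r\in\{2,4,\dots,2q\}$ and an independent uniform ordering of $\{0,\dots,T\}^N$\;
If $\cG^i_r\neq\emptyset$, take its first element $g$ and replace $\cP$ by $\{y\in\cP:\ip{g}{y-x}\ge0\}$\;
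}
\end{algorithm}

\subsection{Example}
Take three players with two actions each. Let $\mu(1,1,1)=0.9$ and $\mu(2,2,1)=\mu(2,2,2)=0.6$, and let all other means be $0.1$. If player 3 is a traitor, then $v(\{1,2\})=0.6$. Under \texttt{mUCB-Intervals}, player 3 can veto the three good arms and leave the team with $0.1$.

Under Algorithm~\ref{alg:coal}, suppose the loyal tables are already close to $\mu$. If player 3 keeps a very different table, no eligible coalition joins it to a loyal player. Suppose instead that it keeps an honest table. Then the full team promises about $0.9$ and plans $(1,1,1)$. Each time player 3 spoils this plan, the team's accounts grow by about $0.8$, so repeated sabotage dissolves the full team. The coalition $\{1,2\}$ remains eligible and secures $0.6$.

\subsection{Discussion}
Algorithm~\ref{alg:coal} never decides who is loyal. The first chosen coalition that contains a loyal player promises at least $v(H)$, since $H$ itself was still available. That player keeps the coalition's table accurate, and the audit holds the coalition to its promise. Because the mean reward is common, this protects all loyal players, even those placed in other coalitions.

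In the vote, each player accepts an error probability of $T^{-1/M}$, which saves a factor $M$ in samples. With only $h$ loyal voters, a good arm may be discarded with probability as large as $T^{-h/M}$. However, $H$ loses its value only if one good arm is discarded for \emph{every} joint action of the traitors. This brings the probability back to $1/T$.

With hidden actions, the traitors can keep two loyal clocks on opposite sides of a slot boundary for a long time. They can do so only while the average reward stays near the aspiration or above it, so this disagreement is harmless. The hard part is agreeing on a good mixed action. Keys let the players agree on a sequence of cuts. Without keys, the traitors can lower the reward while making each player's feedback uninformative, and the team must search a space of dimension $\Theta(MK)$ blindly.

\subsection{Regret Bounds}
All implied constants in these statements are absolute.

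\begin{theorem}\label{thm:obs}
With observed actions, with or without keys, \texttt{mUCB-Coalitions} has
$R_T=O(\sqrt{ATL})$
for every loyal set and every adversary. If all players are loyal, then also $R_T=O\big(\sum_{\ba:\Delta_{\ba}>0}L/\Delta_{\ba}+AL\big)$.
\end{theorem}

\begin{theorem}\label{thm:exact}
With observed actions, with or without keys, \texttt{mUCB-Vote} has $R_T=O(\sqrt{ATL})$ for every loyal set and every adversary. If all players are loyal, the optimal arm is unique and $\mu^*<1$, then
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac1M\sum_{\ba:\Delta_{\ba}>0}\frac{\Delta_{\ba}}{\kl(\mu(\ba),\mu^*)}.
\]
\end{theorem}
For Bernoulli rewards, the right side is the Lai--Robbins lower bound \cite{lai} for a central learner that sees all $M$ rewards and faces no traitors.

\begin{theorem}\label{thm:keys}
With hidden actions and keys, \texttt{mClock} has $R_T=O(A^7L^7\sqrt T)$ for every loyal set and every adversary.
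\end{theorem}

\begin{theorem}\label{thm:nokeys}
With hidden actions and no keys, \texttt{mClock} has $R_T=O(MKL\,T^{1-1/(3MK)})$ for every loyal set and every adversary. Conversely, let $M\ge3$ and $D=\lfloor MK/18\rfloor\ge1$. Then
\[
R_T^*=\Omega\Big(\frac{T^{1-4/(D+8)}}{MK^2}\Big),
\]
even if the rewards are Bernoulli and the loyal set is known. The exponent is at least $\max\{5/9,\,1-72/(MK)\}$.
\end{theorem}

\section{Proofs}

The finite-time upper bounds are trivial when $T<A$. In their proofs we assume $T\ge A$, so that $2^M\le T$ and $M\le1.45L$. We use two standard lemmas.

\begin{lemma}[\cite{hoeffding}]\label{lem:hoeffding}
Let $Z_1,\dots,Z_n$ be adapted. Suppose that, given the past, each has mean at most $0$ and lies in an interval of length $1$. Then $\Pr(\sum_sZ_s>\sqrt{2nL})\le e^{-4L}\le T^{-4}$. If $\hat\mu$ is the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, then $\Pr(\hat\mu<\mu,\ n\,\kl(\hat\mu,\mu)\ge\beta)\le e^{-\beta}$.
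\end{lemma}

\begin{lemma}[\cite{grunbaum,bonnesen}]\label{lem:centroid}
Let $\cP$ be a convex body of dimension $k$ with centroid $x$. A halfspace whose boundary passes through $x$ contains at most a fraction $1-1/e$ of the volume of $\cP$. Moreover, $x-(y-x)/k\in\cP$ for every $y\in\cP$.
\end{lemma}

\subsection{Observed actions}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
All tables are at most $1$, and loyal tables are nonnegative. So $U^S$ takes values in $[0,1]$ whenever $S$ meets $H$.

Define the good event by two conditions. First, $|\hat\mu^i(\ba)-\mu(\ba)|\le w(\ba)$ for every loyal $i$ at every signaling round for $\ba$. Second, $H$ is never dissolved. By Lemma~\ref{lem:hoeffding} and a union bound over players, arms and sample sizes, the first fails with probability at most $2/T$. In a round in which $H$ is chosen, its joint action is independent of the traitors' action given the past. Hence $V_H-U^H(\ba_t)$ has conditional mean at most $0$. Which accounts receive this entry is decided before the round. A union bound over $G$ and $n_{G,H}$ shows that the second condition fails with probability at most $T^{-2}$. Failure therefore adds $O(1)$ to the regret, and we work on the good event.

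We claim that at the start of every ordinary round,
\begin{equation}\label{eq:table}
\mu(\ba)\le U^i(\ba)\le\mu(\ba)+4w(\ba)\qquad(i\in H).
\end{equation}
This holds initially. Consider a signaling round for $\ba$, and let $w$ be the new width. Beforehand, $U^i(\ba)\le\mu(\ba)+4\sqrt2w$. If the entry is lowered, it ends between $\hat\mu^i(\ba)+w\ge\mu(\ba)$ and $\mu(\ba)+(4\sqrt2-2)w\le\mu(\ba)+4w$. If not, it is below $\hat\mu^i(\ba)+3w\le\mu(\ba)+4w$. This proves \eqref{eq:table}.

It follows that $H$ is always eligible and $V_H\ge v(H)$. Some chosen coalition must then meet $H$. Let $S$ be the first. When $S$ was chosen, $H$ was available, so $V_S\ge v(H)$. Since $S$ is eligible and has a loyal member, $U^S\le\mu+8w$. Therefore
\[
v(H)-\mu(\ba_t)\le\big(V_S-U^S(\ba_t)\big)+8w(\ba_t).
\]
Summed over ordinary rounds, the first term equals $\sum_SY_{H,S}$. An account can exceed its threshold only through its last entry, which is at most $1$. So
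\[
\sum_SY_{H,S}\le\sum_S\big(\sqrt{2Ln_{H,S}}+1\big)\le\sqrt{2^{M+1}LT}+2^M=O(\sqrt{ATL}).
\]
At the $k$th ordinary pull of an arm its width is at most $2\sqrt{L/k}$. The second term thus sums to at most $32\sum_{\ba}\sqrt{Ln(\ba)}\le32\sqrt{ATL}$. An arm pulled $n\ge1$ times causes at most $1+\log_2n\le2\sqrt n$ signaling rounds, for a total of at most $2\sqrt{AT}$. This proves the first bound.

If $H=[M]$, then $V_{[M]}=\max_{\ba,i}U^i(\ba)$ is the largest promise. The full team is chosen and plays a maximizer of $U^{[M]}$. By \eqref{eq:table}, $\Delta_{\ba_t}\le4w(\ba_t)$, so a suboptimal arm $\ba$ has at most $64L/\Delta_{\ba}^2$ ordinary pulls. There are $O(AL)$ signaling rounds, which gives the second bound. Both arguments apply equally if the algorithm runs for fewer than $T$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume $T\ge AL^4$. Steps 1--3 take $O(AL^2)=O(\sqrt{AT})$ rounds, and Theorem~\ref{thm:obs} covers the rounds after a restart. For the first claim it suffices to show
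\begin{equation}\label{eq:vote}
\Pr\big(\text{step 4 is reached and }\mu(\hat\ba)<v(H)\big)\le2/T.
\end{equation}
Let $h=|H|$. For each joint action $\bb$ of the traitors, fix an arm $\ba^{\bb}$ that extends $\bb$ and has $\mu(\ba^{\bb})\ge v(H)$. Such an arm exists by the definition of $v(H)$. These $K^{M-h}$ arms are distinct.

Draw in advance the rewards of each player from each arm in each step. Except with probability $MT^{-4}$, every loyal $i$ has $\theta^i\le\mu(\hat\ba)$. Suppose this holds and the event in \eqref{eq:vote} occurs. Then every loyal $i$ voted to discard every $\ba^{\bb}$, although $\theta^i<\mu(\ba^{\bb})$. So for every pair $(i,\bb)$ there is an $n\le n_2$ at which the corresponding average satisfies
\[
\hat\mu<\mu(\ba^{\bb}),\qquad n\,\kl(\hat\mu,\mu(\ba^{\bb}))\ge\beta .
\]
These $hK^{M-h}$ events concern disjoint sets of rewards and are independent. Each has probability at most $n_2e^{-\beta}=e^{-L/M}$. Since $hK^{M-h}\ge h(1+M-h)\ge M$, their intersection has probability at most $e^{-L}\le1/T$. This proves \eqref{eq:vote}.

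Now fix an instance as in the second claim, with optimal arm $\ba^*$. Constants may depend on it. Fix $\zeta>0$ smaller than half of every positive gap. For $\ba\ne\ba^*$, let $n_{\ba}$ be the least multiple of $n_1$ that is at least $\beta/\kl(\mu(\ba)+\zeta,\mu^*-\zeta)$. For large $T$ we have $n_{\ba}\le n_2$. By Hoeffding's inequality, with probability $1-e^{-\Omega(\sqrt L)}$ we have $\hat\ba=\ba^*$, every $\theta^i\ge\mu^*-\zeta$, and every player's first $n_{\ba}$ rewards from $\ba$ in step 3 average at most $\mu(\ba)+\zeta$.

In that case each $\ba\neq\ba^*$ is discarded within $n_{\ba}$ pulls and there is no restart. Step 1 and the votes take $O(\sqrt L)$ rounds, so the regret is at most $\sum_{\ba}\Delta_{\ba}n_{\ba}+O(\sqrt L)$. On the complement, steps 1--3 cost $O(L^2)$ and a restart costs $O(L)$ in expectation, which contributes $o(1)$. By \eqref{eq:vote}, step 4 contributes $O(1)$. Since $\beta=(1+o(1))(\log T)/M$, letting $\zeta\to0$ completes the proof.
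\end{proof}

\subsection{Hidden actions: upper bounds}

Define the \emph{true} aspiration $\lambda$ and clock $c_s$ by replacing $X^i_r$ with $\mu(\ba_r)$ in \eqref{eq:clock}. We include the reading after the last round of an epoch. Call play \emph{accurate} as long as
\[
\Big|\sum_{s\in I}\big(X^i_s-\mu(\ba_s)\big)\Big|\le\sqrt{2|I|L}
\]
for every loyal $i$ and every interval $I$ of past rounds. By Lemma~\ref{lem:hoeffding}, play stays accurate with probability at least $1-2/T$. While it is accurate, $n\le t$ gives $n|\lambda^i-\lambda|\le\sqrt{2nL}$, and hence
\begin{equation}\label{eq:sync}
n|\lambda^i-\lambda|\le\eta,\qquad|c^i_s-c_s|\le1 .
\end{equation}

When a clock first reaches a level, its shortfall equals the running maximum. The shortfall grows by at most $1$ per round. So for any clock, true or private,
\begin{equation}\label{eq:cross}
\text{crossing $[z,z')$ accumulates a shortfall of at least }(z'-z)\eta-1 .
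\end{equation}

Fix a target $v\le1$. A range $[z,z')$ is \emph{crossed early} in an epoch if the true clock reaches $z'$ while play is accurate, and the number $\tau$ of rounds with $c_s\in[z,z')$ satisfies $(\lambda-v)\tau\le\eta$. If a range is crossed early, so is each of its subranges.

\begin{lemma}\label{lem:clock}
If play stays accurate and no cycle is crossed early, then
\[
Tv-\sum_{s\le T}\mu(\ba_s)=O(\Lambda^{3/2}L\sqrt T).
\]
\end{lemma}
\begin{proof}
Assume $T>\Lambda$, as otherwise the claim is trivial. We show that $Z=B+\sum_{s\le t}\mu(\ba_s)-tv$ is nonnegative at every epoch boundary $t$, including $t=T$. At the first boundary $B=t$, so this holds.

Suppose $Z\ge0$ at the start of an epoch. Then $0\le\lambda-v\le Z/t$. Every completed cycle has $(\lambda-v)\tau>\eta$, so at most $(\lambda-v)n/\eta\le Z/(\Lambda\eta)$ cycles are completed. Summing over the epoch,
\[
\sum_s\big(v-\mu(\ba_s)\big)\le\sum_s\big(\lambda-\mu(\ba_s)\big)\le\Lambda\eta\Big(1+\frac Z{\Lambda\eta}\Big)=\Lambda\eta+Z .
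\]
The bonus then grows by $\Lambda\eta$, so $Z$ remains nonnegative.

The quantity in the lemma is therefore at most the final bonus. A full epoch multiplies $t$ by at least $1+1/(2\Lambda)$, so there are $O(\Lambda L)$ epochs. Their lengths $n$ sum to at most $2T$. By Cauchy--Schwarz, the final bonus is $\Lambda+10\Lambda\sum\sqrt{nL}=O(\Lambda^{3/2}L\sqrt T)$.
\end{proof}

\begin{lemma}\label{lem:attempt}
Suppose there are keys, and let $v=v(H)$. Conditionally on the history when the true clock enters an attempt of the coalition $H$, that attempt is crossed early with probability at most $1/2$.
\end{lemma}
\begin{proof}
Stop the process as soon as play ceases to be accurate. This does not change the event in question. Let $\bb_s$ be the traitors' action and $\mu_s=\mu(\cdot,\bb_s)\in[0,1]^N$. For a slot $[z,z+\ell)$, let $W_r$ be the set of rounds with $c_s\in[z+r,z+\ell-r)$. Call $W_1$ the \emph{core}. By \eqref{eq:sync}, all loyal players are in the slot throughout its core. Call the slot \emph{synchronized} if they hold the same polytope $\cP$ in it. This is determined when the core begins, and the first slot is synchronized.

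\emph{Step 1: estimation.}
Consider a synchronized slot with centroid $x$. Every cut passes through a centroid, so $\cP$ has dimension $N-1$ and $x$ has positive coordinates. Lemma~\ref{lem:centroid} gives $y\le Nx$ coordinatewise for all $y\in\cP$. With $\|u\|_x^2=\sum_ax(a)u(a)^2$, Cauchy--Schwarz yields $|\ip yu|\le\sqrt N\|u\|_x$ for $y\in\cP$.

In a core round, all loyal players sample the same joint action from $x$, independently of $\bb_s$. Given the past and $\bb_s$, we thus have $\E\hat\mu^i_s=\mu_s$ and $\E\|\hat\mu^i_s-\mu_s\|_x^2\le N$. For each loyal player and each synchronized slot, consider the largest squared norm of the partial sums of $\hat\mu^i_s-\mu_s$ over the core. The cores contain at most $n$ rounds in total. By Doob's inequality, these maxima have total expectation at most $4MNn$. With probability at least $3/4$, all of them are at most $16MNn$.

On that event, consider any synchronized slot, any interval $I$ in its core, any loyal $i$ and any $y\in\cP$. Using \eqref{eq:sync} and $8\sqrt{Mn}\le\eta$, we get
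\begin{equation}\label{eq:est}
\Big|\sum_{s\in I}(\lambda^i-\ip y{\hat\mu^i_s})-\sum_{s\in I}(\lambda-\ip y{\mu_s})\Big|\le\eta+8N\sqrt{Mn}\le\xi .
\end{equation}

\emph{Step 2: the candidate cuts are nested.}
For a synchronized slot whose core is completed accurately, define $\cG_r$ like $\cG^i_r$, using $W_r,\lambda,\mu_s$ in place of $W^i_r,\lambda^i,\hat\mu^i_s$. These sets decrease in $r$. For $r\ge2$, \eqref{eq:sync} gives $W_{r+1}\subseteq W^i_r\subseteq W_{r-1}$. When \eqref{eq:est} holds, it follows that
\begin{equation}\label{eq:nest}
\cG_{r+1}\subseteq\cG^i_r\subseteq\cG_{r-1}.
\end{equation}
In that case $\cG_{2q+1}$ is also nonempty. To see this, fix a loyal $i$, take $I=W^i_{2q+2}\subseteq W_{2q+1}$, and let $g$ be $\sum_{s\in I}\mu_s$ rounded down coordinatewise. If $y\in\cP$ and $\ip g{y-x}\le0$, then $\sum_I\ip y{\mu_s}\le\sum_I\ip x{\mu_s}+1$. Since $\ip x{\hat\mu^i_s}=X^i_s$, \eqref{eq:cross} and \eqref{eq:est} give
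\[
\sum_{s\in I}(\lambda-\ip y{\mu_s})\ge(\ell-4q-4)\eta-2-\xi\ge(2q+1)\xi .
\]
The last step uses $\ell\eta=4q\xi$, $2\le\eta\le\xi/4$ and $q\ge4$. Hence $g\in\cG_{2q+1}$.

\emph{Step 3: the players choose the same cut.}
No loyal player leaves a slot before its core ends. So the slot's number $r$ and ordering are unread during the core, and they are independent of the sets $\cG_1\supseteq\dots\supseteq\cG_{2q+1}$. Given these sets, with the last nonempty, the probability that the first element of $\cG_{r-1}$ lies outside $\cG_{r+1}$ is
\[
\frac1q\sum_{j=1}^q\Big(1-\frac{|\cG_{2j+1}|}{|\cG_{2j-1}|}\Big)\le\frac1q\sum_{j=1}^q\log\frac{|\cG_{2j-1}|}{|\cG_{2j+1}|}\le\frac{NL}q=\frac1{4J}.
\]
The probability that this happens in some slot is at most $1/4$. If it does not happen and \eqref{eq:nest} holds, all loyal players select the same $g\in\cG_1$, and the next slot is synchronized.

\emph{Step 4: too many cuts.}
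Exclude the failures in Steps 1 and 3, which have total probability at most $1/2$. Suppose the attempt is nevertheless crossed early. By induction all its slots are synchronized, and the players make $J-1$ common cuts, each in the set $\cG_1$ of its slot.

Let $x^*$ attain $v(H)$. Let $\mathcal Y$ consist of the points $(1-1/T)x^*+y'/T$ with $y'$ in the simplex. For $y\in\mathcal Y$ we have $\ip y{\mu_s}\ge v-1/T$. So on every interval $I$ within the attempt,
\[
\sum_{s\in I}(\lambda-\ip y{\mu_s})\le\eta+1<\xi .
\]
If $\mathcal Y\subseteq\cP$ and $g\in\cG_1$, this forces $\ip g{y-x}>0$ on $\mathcal Y$. Thus each cut is a proper halfspace and keeps all of $\mathcal Y$. The set $\mathcal Y$ occupies a fraction $T^{-(N-1)}>e^{-NL}$ of the simplex. By Lemma~\ref{lem:centroid}, the cuts leave at most a fraction $(1-1/e)^{J-1}\le e^{-NL}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keys}]
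If a cycle is crossed early, so are its $3L$ attempts for $H$. Applying Lemma~\ref{lem:attempt} to them in order, this has probability at most $2^{-3L}\le T^{-2}$. Epoch boundaries are deterministic, and an epoch cannot complete more cycles than it has rounds. So some cycle is crossed early with probability at most $1/T$. Lemma~\ref{lem:clock} gives $R_T=O(\Lambda^{3/2}L\sqrt T)$. Finally, $\Lambda\le864L^4(1+K^4)^M\le864L^4A^{4.1}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:nokeys}]
Put $\rho=T^{1/(3d+2)}$ and note that $3d+2\le3MK$. If $\rho<2$ the bound is trivial. Otherwise $\rho/3\le m\le\rho-1$. Round each factor of an optimal product strategy for $H$ to multiples of $1/m$. This changes the product by at most $MK/m$ in total variation. Hence each cycle has a slot $[z,z+4)$ whose profile guarantees $H$ the target $v=v(H)-MK/m$.

While play is accurate and $c_s\in[z+1,z+3)$, all loyal players use this profile. The conditional mean of $\mu(\ba_s)$ is then at least $v$. Except with probability $T^{-2}$, on every interval $I$ the sum of the $\mu(\ba_s)$ falls below the sum of their conditional means by at most $\sqrt{2|I|L}$. In that case, an early crossing of $[z+1,z+3)$ would accumulate a shortfall of at most $\eta+\sqrt{2nL}<2\eta-1$. This contradicts \eqref{eq:cross}, so no cycle is crossed early. Lemma~\ref{lem:clock} now gives
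\[
R_T=O\big(\rho^{3d/2}L\sqrt T+MKT/\rho\big)=O\big(MKL\,T^{1-1/(3d+2)}\big).\qedhere
\]
\end{proof}

\subsection{Hidden actions: the lower bound}

We construct traitors under whom each loyal player's feedback is uninformative unless the team is very close to a secret strategy. The feedback of different players is still correlated. The next lemma limits what they can gain from that.

\begin{lemma}\label{lem:hyper}
Let $(Z_1,\dots,Z_h)$ take finitely many values and have marginals $\nu_i$. Suppose its law has a density $\varphi$ with respect to $\bigotimes_i\nu_i$, and $|\varphi-1|\le1/2$. Then for all $f_i\ge0$,
\[
\E\prod_if_i(Z_i)\le\prod_i\|f_i\|_{L^2(\nu_i)} .
\]
\end{lemma}
\begin{proof}
We may assume each $f_i$ has mean $1$. Write $f_i=1+g_i$, $\sigma_i^2=\E g_i^2$ and $z=\prod_i(1+\sigma_i^2)^{1/2}\ge1$. In $L^2(\bigotimes_i\nu_i)$, the function $\varphi-1$ is orthogonal to constants and to each $g_i$. Therefore
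\[
\E\prod_if_i-1=\Big\langle\varphi-1,\ \prod_if_i-1-\sum_ig_i\Big\rangle\le\frac12\Big(z^2-1-\sum_i\sigma_i^2\Big)^{1/2}.
\]
Now $\sum_i\sigma_i^2\ge2\log z$, and comparing derivatives shows $z^2-1-2\log z\le2(z-1)^2$. So the right side is at most $z-1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:nokeys}]
Set
\[
\kappa=\frac1{20M},\qquad\delta=\frac{T^{-2/(D+8)}}{128K},\qquad\epsilon=\frac{\kappa\delta^2}3 .
\]

\emph{The instances.}
Let $H$ consist of $\lfloor M/3\rfloor$ disjoint pairs of players. A \emph{test} $(i,j,k)$ consists of one of these pairs $\{i,j\}$ and an action $k<K$. There are at least $MK/10$ tests. We fix $D$ of them and ignore the rest. The $f\ge M/3$ traitors have $K^f\ge fK\ge6D$ joint actions.

Draw $p_i(k)$ independently and uniformly from $[0,1/K]$ for $i\in H$ and $k<K$. Give the remaining mass to $p_i(K)$. Let $u_{ik}=\mathbf 1\{a_i=k\}-p_i(k)$. To each test assign six joint actions of the traitors, under which the mean reward is
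\[
\tfrac12\pm\kappa u_{ik},\qquad\tfrac12\pm\kappa u_{jk},\qquad\tfrac12\pm\kappa u_{ik}u_{jk}.
\]
All other actions of the traitors give mean $1/2$. Rewards are Bernoulli. The product strategy $p$ earns $1/2$ against every action of the traitors, so $v(H)\ge1/2$.

\emph{The adversary.}
Fix an algorithm and condition on the public string. The \emph{view} of a player is the list of its past actions and rewards. It determines the player's current mixed action $x_i$, which the adversary therefore knows. Call a round a \emph{hit} if every test $(i,j,k)$ has $|p_i(k)-x_i(k)|<\delta$ or $|p_j(k)-x_j(k)|<\delta$.

In a hit, the traitors mix equally between the two signs of one of the displayed functions, for a mean of $1/2$. In any other round they take the first test for which $\alpha_i=p_i(k)-x_i(k)$ and $\alpha_j=p_j(k)-x_j(k)$ both have absolute value at least $\delta$. They mix its six actions so that the mean reward, as a function of the loyal actions, is
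\begin{equation}\label{eq:attack}
\frac12+\epsilon\Big(\frac{u_{ik}}{\alpha_i}+\frac{u_{jk}}{\alpha_j}+\frac{u_{ik}u_{jk}}{\alpha_i\alpha_j}\Big)
=\frac12-\epsilon+\epsilon\,\frac{(\mathbf 1\{a_i=k\}-x_i(k))(\mathbf 1\{a_j=k\}-x_j(k))}{\alpha_i\alpha_j}.
\end{equation}
This is possible because the three coefficients have absolute values summing to at most $3\epsilon/\delta^2=\kappa$. Leftover probability is split equally between two opposite actions.

The last term of \eqref{eq:attack} is a multiple of a product of two independent centered variables. Its mean is zero even given the action of any one loyal player. In particular, the expected reward is $1/2-\epsilon$. Let $P_p$ be the law of all actions and the loyal rewards, and let $N_{\rm hit}$ count the hits. Then
\begin{equation}\label{eq:hits}
R_T\ge\epsilon\,(T-\E_{P_p}N_{\rm hit}).
\end{equation}

\emph{A reference process.}
Define $Q_p$ like $P_p$, except that all means are lowered by $\epsilon$ in hits. Under $Q_p$, given the entire past, the action and reward of each loyal player $i$ have law
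\[
\nu_i=x_i\otimes\mathrm{Bernoulli}(1/2-\epsilon).
\]
This depends only on that player's view. Hence the view has a law $\pi_i$ that does not depend on $p$.

All means under $Q_p$ are within $2\kappa$ of $1/2-\epsilon$. Given the joint action, the likelihood ratio of each reward against $\mathrm{Bernoulli}(1/2-\epsilon)$ is thus within $5\kappa=1/(4M)$ of $1$. Multiply over loyal players and average over the traitors' action. The loyal actions and rewards of one round then have a conditional density in $[3/4,e^{1/4}]$ with respect to $\bigotimes_i\nu_i$. So Lemma~\ref{lem:hyper} applies in every round.

For each loyal $i$, let $E_i$ be an event determined by its view after $t$ rounds. For $s\le t$, put $F_{i,s}=\pi_i(E_i\mid\text{view after }s\text{ rounds})^{1/2}$. As a function of the action and reward in round $s$, $F_{i,s}$ has $L^2(\nu_i)$ norm $F_{i,s-1}$. By Lemma~\ref{lem:hyper}, $\prod_iF_{i,s}$ is a supermartingale under $Q_p$. Consequently
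\begin{equation}\label{eq:product}
Q_p\Big(\bigcap_iE_i\Big)\le\prod_i\pi_i(E_i)^{1/2}.
\end{equation}

\emph{Hits are rare.}
If a round is a hit, we can assign each test $(i,j,k)$ to one of its players whose mixed action is within $\delta$ of $p$ in coordinate $k$. Fix one of the $2^D$ assignments. Suppose player $i$ receives $D_i$ tests, and let $E_i$ be the event that $x_i$ is within $\delta$ of $p_i$ in these $D_i$ distinct coordinates. Since $\pi_i$ does not depend on $p$, the average of $\pi_i(E_i)$ over $p_i$ is at most $(2K\delta)^{D_i}$. The $p_i$ are independent. By \eqref{eq:product} and Jensen's inequality,
\[
\frac1T\,\E_p\E_{Q_p}N_{\rm hit}\le2^D(2K\delta)^{D/2}=4^{-D}T^{-D/(D+8)}=:\omega .
\]

The two processes differ only in hits. Each hit contributes at most $5M\epsilon^2$ to $\mathrm{KL}(Q_p\|P_p)$, because $\kl(\mu-\epsilon,\mu)\le\epsilon^2/(\mu(1-\mu))$. The chain rule and the inequalities of Pinsker and Jensen give
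\[
\frac1T\,\E_p\E_{P_p}N_{\rm hit}\le\omega+\sqrt{\tfrac52M\epsilon^2T\omega}\le\frac12 .
\]
Here we used $\omega\le1/4$ and $\epsilon^2T\omega\le\kappa^2$. This bound holds for every public string, hence also on average over the string. By \eqref{eq:hits}, some $p$ has
\[
R_T\ge\frac{\epsilon T}2=\Omega\Big(\frac{T^{1-4/(D+8)}}{MK^2}\Big).\qedhere
\]
\end{proof}

\section{Conclusions and Future work}

We studied cooperative bandits with private rewards when any number of players may be traitors. With observed actions, the loyal players secure their value at the rate of a central learner, up to logarithmic factors, without knowing who is loyal. With hidden actions, keys preserve the $\sqrt T$ rate, while without keys the exponent is $1-\Theta(1/(MK))$.

Several questions remain open. The factor $A^7$ in Theorem~\ref{thm:keys} is far from the lower bound, and the constants in the two exponents of Theorem~\ref{thm:nokeys} do not match. Our lower bound uses the adversary's view of past actions and rewards. We do not know the rate against traitors who see only their own feedback. With keys, Algorithm~\ref{alg:coal} solves at most $2^M$ linear programs per round, but we make no claim of computational efficiency in the other three models. Finally, it would be interesting to extend the four rates to Markov decision processes, where the state reveals part of the hidden actions.

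\end{document}
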